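\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\alph*), itemsep=2pt, topsep=3pt}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\XX}{\mathsf X}
\newcommand{\vV}{\mathscr V}
\newcommand{\pP}{\mathscr P}
\newcommand{\rR}{\mathcal R}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Dynamic Programming with Narrow Framing and Losses]
{Dynamic Programming with Narrow Framing and Losses: Uniqueness and the Limits
of Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}


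\begin{abstract}
We study finite Markov decision processes with recursive preferences and narrow
framing when the gain--loss term can be negative. We assume that risk aversion
exceeds one and is at least $\rho$, the inverse elasticity of intertemporal
substitution, that consumption is at least one, that framing losses are at most
$b<1$, and that every state offers an action without a loss. The Bellman
equation has a unique solution in all such problems if and only if
$b\leq b^*:=\min\{1-\beta^{1/\rho},\,1/\beta-1\}$, where $\beta$ is the discount
factor. For every $b$, value function iteration brackets the value function (the
greatest solution) to within $\Delta(b)+\epsilon$ on an explicit utility scale,
where $\Delta(b)$ is given by a scalar formula. The number of iterations depends
on $\epsilon$ and on bounds for the data, but not on the number of states. Above
$b^*$ this accuracy is the best possible. For fixed rational preference
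parameters and bounded data written in binary, it is NP-hard to attain any fixed
width below $\Delta(b)$, to find an optimal policy, or to decide whether the
Bellman equation has more than one solution.
\end{abstract}

\maketitle

\section{Introduction}

An agent who frames narrowly cares about the outcome of a gamble for its own
sake, and not only for its effect on later consumption. In the model of
\cite{bht2006} and \cite{bh2009}, her lifetime utility obeys
\begin{equation*}
    U_t = W\big(C_t,\; \rR_t(U_{t+1}) + B_t\big),
\end{equation*}
where $W$ is a CES aggregator, $\rR_t$ is a certainty equivalent and $B_t$ is the
expected utility of current gains and losses. \cite{rs2018} place these
preferences in a generic Markov decision process. They prove that the Bellman
equation has a unique solution in a suitable order interval, that value function
iteration finds it, and that it identifies the optimal policies.

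Their result assumes $B_t\geq0$. Loss aversion, however, makes $B_t$ negative even
for a fair coin toss, and \cite{gh2021} show that the utility of a given plan can
then fail to exist or fail to be unique. This does not settle the matter for an
optimizer, who can usually decline to gamble. How large can the losses on offer be
before dynamic programming breaks down? Once it does, what can still be computed?

We answer both questions for finite problems in which every state offers an
action without a loss. Let $\beta$ be the discount factor, $1/\rho$ the elasticity
of intertemporal substitution and $\gamma$ the coefficient of risk aversion, with
$\gamma>1$ and $0<\rho\leq\gamma$. Suppose that consumption is at least one and
that $B_t\geq-b>-1$. The critical loss is
\begin{equation}\label{eq:bstar}
    b^* := \min\left\{ 1-\beta^{1/\rho},\; \frac1\beta-1 \right\}.
\end{equation}
If $b\leq b^*$, the Bellman equation has a unique solution and value function
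iteration converges to it. If $b>b^*$, there can be several solutions, of which
the value function is the greatest. Iterating from above and from below still
traps the value function in a band. Its limiting width, on a utility scale
specified below, is at most an explicit number $\Delta(b)$.

Our main theorem shows that no efficient method does better. Fix any $b>b^*$, any
rational preference parameters in the stated range, and any width below
$\Delta(b)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm attains
that width on all problems with bounded data written in binary. Nor can one find
an optimal policy or decide whether the solution is unique. Thus uniqueness and
tractability are lost at the same point.\footnote{A well known coincidence of this
kind occurs in the approximate counting of independent sets. See \cite{weitz2006}
and \cite{sly2010}.}

The losses involved are small. Take $\beta=0.98$, $\rho=2$ and a rational
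$\gamma\geq2$. Losses of up to $1\%$ of minimum consumption are harmless. At
$1.5\%$ it is NP-hard to distinguish a value of $1$ from a value of at least
$2.95$. At $2\%$ the same is true with any constant in place of $2.95$.

The upper bound comes from identifying the repeated gamble that best preserves a
gap between two candidate value functions. There are two contenders, and they
account for the two terms in \eqref{eq:bstar}. The lower bound uses a gamble that
is only just worth repeating, so that its one-period map is tangent to the
diagonal. Near the tangency, choices and coin tosses generate a convex piecewise
linear function with exponentially many pieces, and the curvature of preferences
subtracts a parabola from it. A second solution exists when the difference is
somewhere positive, and this event can encode satisfiability. The worst gamble
from the upper bound then widens the resulting gap to nearly $\Delta(b)$.

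The closest earlier studies are \cite{rs2018} and \cite{gh2021}. The first uses
the sign of $B_t$ to bring the problem under the fixed point theorem of
\cite{du1990}. We obtain its conclusions for losses up to $b^*$, also on compact
state spaces, and show that $b^*$ cannot be raised. The second gives a sufficient
condition for uniqueness of utility with negative gain--loss terms, and solves the
dynamic programming equation of a homothetic portfolio problem. It allows
consumption growth, which we do not, whereas we allow arbitrary finite systems of
states and actions. \cite{oneil2020} studies existence of utility with narrow
framing in $L_p$ spaces. We know of no earlier result on the complexity of the
model.

For Epstein--Zin preferences, well-posedness can be characterized by a spectral
radius \citep{bs2020, sz2026}. Our results imply that above $b^*$ no
characterization of uniqueness can be checked in polynomial time, unless
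$\mathrm P=\mathrm{NP}$. The two scales in our upper bound come from the
literature on recursive utility. The logarithmic scale gives the Thompson metric,
used by \cite{mm2010}. The power scale suits the case $(1-\gamma)/(1-\rho)\geq1$,
in which \cite{hs2012} prove uniqueness.

Finite Markov decision processes with additive utility are solvable in polynomial
time \citep{pt1987}. Hardness is known for mean--variance objectives
\citep{mt2011}, which lack a recursive structure. It is also known for extremal
fixed points of monotone maps given by arbitrary circuits \citep{epry2020}, and
for threshold questions about linear systems with min or max operators
\citep{clss2025}. Here the preferences are recursive and are fixed in advance,
including the discount factor, and the lower bound matches an upper bound.

Three ideas in our reduction are borrowed. \cite{pv1991} showed that a single
direction of nonconvexity can make a quadratic program hard. \cite{yarotsky2017}
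used dyadic refinement to approximate a parabola with few gates. \cite{sm1973}
encoded truth assignments by residues modulo primes.

Section~\ref{s:gen} states the results. Section~\ref{s:app} evaluates the
constants and exhibits the worst gambles. Section~\ref{s:compact} extends the
positive results to compact state spaces. The longer proofs are in the appendix.

\section{General Results}\label{s:gen}

The next restriction on preferences is in force throughout. It covers both
parameter ranges in section~3.5 of \cite{rs2018}, along with $\rho=1$ and
$\rho=\gamma$.

\begin{assumption}\label{a:pref}
    The parameters satisfy $0<\beta<1$, $\gamma>1$ and $0<\rho\leq\gamma$.
\end{assumption}

Let $u(t):=(t^{1-\rho}-1)/(1-\rho)$, with $u=\ln$ when $\rho=1$. The CES
aggregator $W$ is defined for $c,z>0$ by
\begin{equation*}
    u(W(c,z)) = (1-\beta)u(c)+\beta u(z).
\end{equation*}
It is smooth, strictly increasing and homogeneous of degree one, with $W(t,t)=t$,
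$W_z=\beta(W/z)^\rho$ and $W_{zz}<0$.

A \emph{program} has a finite state space $\XX$ and a finite nonempty set
$\Gamma(x)$ of actions at each state $x$. Each feasible pair $(x,a)$ has a
consumption level $c(x,a)$, a gain--loss term $B(x,a)$ and a distribution
$P(x,a,\cdot)$ for the next state. For $v\colon\XX\to(0,\infty)$, put
\begin{align*}
    \rR v(x,a) &:= \Big[\sum_{x'} v(x')^{1-\gamma}P(x,a,x')\Big]^{1/(1-\gamma)},\\
    H(x,a,v) &:= W\big(c(x,a),\; \rR v(x,a)+B(x,a)\big).
\end{align*}
The aggregator $H$ is defined when $\rR v(x,a)+B(x,a)>0$. A \emph{solution} of the
Bellman equation is a strictly positive $v$ such that
\begin{equation*}
    v(x) = Tv(x) := \max_{a\in\Gamma(x)} H(x,a,v) \qquad (x\in\XX),
\end{equation*}
with the maximum taken over those actions at which $H$ is defined.

Fix $b\in[0,1)$ and $M\geq1$. We write $\pP(b,M)$ for the class of programs that
satisfy the next assumption.

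\begin{assumption}[Bounded Losses]\label{a:loss}
    At every state $x$,
    \begin{enumerate}
        \item $1\leq c(x,a)\leq M$ and $-b\leq B(x,a)\leq M$ for all
            $a\in\Gamma(x)$, and
        \item $B(x,a)\geq0$ for some $a\in\Gamma(x)$.
    \end{enumerate}
\end{assumption}

By homogeneity, the lower bound on consumption is a choice of units, so $b$
measures losses as a fraction of minimum consumption. Part (b) holds whenever the
agent can abstain from gambling.

Since $\lim_{t\to\infty}W(M,t+M)/t<1$, we can fix an integer $w>M$, depending only
on $\beta$, $\rho$ and $M$, such that
\begin{equation}\label{eq:w}
    W(M,t+M)<t \quad\text{for all } t\geq w.
\end{equation}
Let $\vV$ be the set of functions with $1\leq v\leq w$. Because $b<1$, the
aggregator is defined at every feasible pair when $v\in\vV$.

A \emph{policy} $\sigma$ selects an action $\sigma(x)\in\Gamma(x)$ at each state.
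A \emph{$\sigma$-value function} is a strictly positive $v$ with
$v(x)=H(x,\sigma(x),v)$ for all $x$. A policy may have none of these, or several.
The \emph{value function} $v^*$ is the pointwise supremum of all $\sigma$-value
functions of all policies. We call $\sigma$ \emph{optimal} if $v^*$ is a
$\sigma$-value function.

\begin{lemma}\label{l:basic}
    For a program in $\pP(b,M)$, the operator $T$ is an order preserving self-map
    of $\vV$, every solution lies in $\vV$, and $v^*=\lim_nT^nw$ is the greatest
    solution. The optimal policies are those that maximize $H(x,\cdot,v^*)$ at
    every $x$. In particular, one exists.
\end{lemma}

\begin{proof}
    Monotonicity is clear. Assumption~\ref{a:loss}(b) gives $T1\geq1$, and
    \eqref{eq:w} gives $Tw\leq w$. The least value $t$ of a solution satisfies
    $t\geq W(1,t)$, so $t\geq1$. The greatest value $t$ of a solution or of a
    $\sigma$-value function satisfies $t\leq W(M,t+M)$, so $t<w$. By induction,
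    all such functions lie below every $T^nw$. These iterates decrease to a limit
    $\bar v$, which is a solution by continuity. It is a $\sigma$-value function
    exactly when $\sigma$ attains the maximum in $T\bar v$. Hence $\bar v=v^*$,
    and the last two claims follow.
\end{proof}

\subsection{Value Function Iteration}\label{ss:vfi}

For $K\in\{1,1+b\}$ and $t\geq1$, let
\begin{equation*}
    J_K(t) := \beta\,[\,u(Kt-b)-u(K-b)\,],
\end{equation*}
and define
\begin{equation}\label{eq:Lambda}
    \Lambda(b) := \sup\big\{t\geq1 : u(t)\leq\max\{J_1(t),J_{1+b}(t)\}\big\}
    \in[1,\infty].
\end{equation}
We measure values on the scale $\ell$, where $\ell:=u$ if $\rho\geq1$ and
$\ell:=\ln$ if $\rho<1$. Set
\begin{equation*}
    d(v,v') := \sup_x|\ell(v(x))-\ell(v'(x))|
    \quad\text{and}\quad
    \Delta(b) := \ell(\Lambda(b)),
\end{equation*}
where $\ell(\infty)$ is understood as a limit.

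\begin{lemma}\label{l:Lambda}
    We have $\Delta(b)=0$ if and only if $b\leq b^*$. If $1<t<\Lambda(b)$, then
    $J_K(t)>u(t)$ for some $K\in\{1,1+b\}$. If $\rho\geq1$, then
    $J_{1+b}\leq J_1$.
\end{lemma}

\begin{proof}
    Both $J_K$ and $u$ vanish at $1$, and
    \begin{equation}\label{eq:ratio}
        J_K'(t)/u'(t) = \beta K^{1-\rho}\big(1-b/(Kt)\big)^{-\rho}.
    \end{equation}
    If $b=0$, this ratio is $\beta$ and the claims are immediate. If $b>0$, it
    is strictly decreasing in $t$. When its value at $t=1$ is at most one,
    $J_K<u$ on $(1,\infty)$. Otherwise $J_K>u$ on some interval $(1,\Lambda_K)$
    with $1<\Lambda_K\leq\infty$, and $J_K<u$ beyond $\Lambda_K$. The values at
    $t=1$ are $\beta(1-b)^{-\rho}$ for $K=1$ and $\beta(1+b)$ for $K=1+b$. Both
    are at most one exactly when $b\leq b^*$. Finally, \eqref{eq:ratio} is
    nonincreasing in $K$ when $\rho\geq1$.
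\end{proof}

Every solution lies between $T^n1$ and $T^nw$. The next theorem bounds the width
of this bracket without reference to the number of states or actions.

\begin{theorem}\label{t:bracket}
    For each $\epsilon>0$ there is an $n$, depending only on $\beta$, $\rho$,
    $b$, $M$ and $\epsilon$, such that every program in $\pP(b,M)$ satisfies
    \begin{equation*}
        d(T^n1,\,T^nw)\leq\Delta(b)+\epsilon.
    \end{equation*}
    In particular, any two solutions are within distance $\Delta(b)$.
\end{theorem}

Up to and including the critical loss, the bracket closes.

\begin{theorem}\label{t:unique}
    If $b\leq b^*$, then, for every program in $\pP(b,M)$,
    \begin{enumerate}
        \item $v^*$ is the only solution of the Bellman equation,
        \item $T^nv\to v^*$ from every $v\in\vV$, and
        \item each policy has at most one $\sigma$-value function in $\vV$.
    \end{enumerate}
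    If $b<b^*$, then $d(T^nv,v^*)\leq\alpha^n\ell(w)$ for all $v\in\vV$ and all
    $n$, where $\alpha<1$ depends only on $\beta$, $\rho$, $b$ and $M$.
\end{theorem}

\subsection{Hardness}\label{ss:hard}

In this subsection $\beta$, $\rho$ and $\gamma$ are fixed rational numbers. The
input to an algorithm is a program, with $c$, $B$ and $P$ listed as rationals in
binary. Theorem~\ref{t:bracket} then gives a polynomial time algorithm that
encloses each $\ell(v^*(x))$ in an interval of length $\Delta(b)+\epsilon$, for
any fixed $M$ and $\epsilon$.\footnote{The operator $T$ is Lipschitz on $\vV$ in
the supremum norm, with one constant for the whole class $\pP(b,M)$. Hence it is
enough to compute each of the $n$ iterates to a fixed accuracy.} Our main result
is a matching lower bound.

\begin{theorem}\label{t:hard}
    Let $\beta,\rho,\gamma$ be rational, let $b^*<b<1$ and let
    $1<\lambda<\Lambda(b)$. There are a constant $M$ and a polynomial time map
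    from 3-CNF formulas to programs in $\pP(b,M)$, each with a marked state $x_0$
    and a marked action at $x_0$, with the following properties.
    \begin{enumerate}
        \item If the formula is unsatisfiable, then the Bellman equation has
            exactly one solution, $v^*(x_0)=1$, and every optimal policy takes the
            marked action.
        \item If the formula is satisfiable, then the Bellman equation has more
            than one solution, $v^*(x_0)\geq\lambda$, and no optimal policy takes
            the marked action.
    \end{enumerate}
    Each state has at most three actions, and each action has at most three
    successor states.
\end{theorem}

\begin{corollary}\label{c:hard}
    Let $\beta,\rho,\gamma$ be rational, let $b^*<b<1$ and let
    $0<\delta<\Delta(b)$. For some $M$, each of the following tasks is NP-hard on
    $\pP(b,M)$:
    \begin{enumerate}
        \item deciding whether the Bellman equation has more than one solution,
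        \item finding an optimal policy, and
        \item finding an interval of length $\delta$ that contains
            $\ell(v^*(x))$, for a given state $x$.
    \end{enumerate}
\end{corollary}

\begin{proof}
    Apply theorem~\ref{t:hard} with $\ell(\lambda)>\delta$, and recall that 3-SAT
    is NP-complete \citep{karp1972}. For (c), the interval at $x_0$ contains $0$
    if and only if the formula is unsatisfiable.
\end{proof}

These are worst-case statements, and the losses in the hard programs are specified
to exponentially fine precision. Such sensitivity is unavoidable. The iterates
$v_n=T^nw$ decrease, so for small $\delta>0$ some $n\leq|\XX|w/\delta$ satisfies
$v_n\leq Tv_n+\delta$. Since $W_z$ is bounded away from zero on compact sets, we
then have $v_n\leq T'v_n$, where $T'$ is obtained by adding $O(\delta)$ to $B$.
Hence $v_n$ lies between $v^*$ and the value function of the perturbed program.

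\section{Applications}\label{s:app}

We now evaluate $b^*$ and $\Lambda(b)$ in each parameter range and find the gambles
that attain them. Consider a state at which the agent can quit, receiving the
value $1$, or gamble. Gambling yields consumption $c$ and a framing loss $b'$. She
then returns to the same state with probability $p$, and otherwise consumes
$\Omega$ forever. The Bellman equation at this state is $t=\max\{1,f(t)\}$, where
\begin{equation}\label{eq:f}
    f(t) := W(c,\varphi(t)-b'),
    \qquad
    \varphi(t) := \big[p\,t^{1-\gamma}+(1-p)\,\Omega^{1-\gamma}\big]^{1/(1-\gamma)}.
\end{equation}
The power mean $\varphi$ is smooth and concave with $\varphi'>0$. Hence $f'>0$ and
$f''<0$.

\begin{lemma}\label{l:amp}
    If $1<\lambda<\Lambda(b)$, then there are rational numbers $c,\Omega\geq1$,
    $p\in(0,1]$ and $b'\in(0,b)$, and a number $\lambda'\geq\lambda$, such that
    \begin{equation}\label{eq:amp}
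        f(1)<1 \quad\text{and}\quad f(\lambda')>\lambda'.
    \end{equation}
    Moreover, either $c>1$, or $p<1$ and $\Omega>1$.
\end{lemma}

Under \eqref{eq:amp}, the equation $t=\max\{1,f(t)\}$ has the solution $1$ and
another above $\lambda$. Thus the constant in theorem~\ref{t:bracket} cannot be
lowered, and uniqueness fails in some program whenever $b>b^*$. This does not
require rational preference parameters.

The lemma is proved in the next two subsections. As the inequalities in
\eqref{eq:amp} are strict, it is enough to obtain them with $b'=b$.

\subsection{The Case $1\leq\rho\leq\gamma$}\label{ss:high}

Here only $J_1$ matters, by lemma~\ref{l:Lambda}, and $b^*=1-\beta^{1/\rho}$. When
$\rho>1$, the difference $J_1(t)-u(t)$ tends to
$[\beta(1-b)^{1-\rho}-1]/(\rho-1)$ as $t\to\infty$. It is eventually strictly
decreasing, by \eqref{eq:ratio}. Hence $\Lambda(b)=\infty$ if and only if
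$b\geq1-\beta^{1/(\rho-1)}$. For $\rho=2$, solving $J_1(t)=u(t)$ gives
\begin{equation*}
    \Lambda(b) = \frac{b(1-b)}{1-\beta-b}
    \qquad\text{when } 1-\sqrt\beta\leq b<1-\beta.
\end{equation*}
These formulas yield the numbers quoted in the introduction.

We prove lemma~\ref{l:amp} whenever $J_1(\lambda)>u(\lambda)$, for any $\rho$.
Take $p=\Omega=1$, and let $\chi(t):=u(t)-\beta u(t-b)$ for $t\geq1$. With $b'=b$,
the sign of $f(t)-t$ is that of $(1-\beta)u(c)-\chi(t)$. The function $\chi$ is
positive. It strictly decreases below $t_0:=b/(1-\beta^{1/\rho})$ and strictly
increases above $t_0$, with limit $(1-\beta)u(\infty)$. Our hypothesis says that
$\chi(\lambda)<\chi(1)$. Therefore $\lambda':=\max\{\lambda,t_0\}$ satisfies
\begin{equation*}
    0<\chi(\lambda')<\min\{\chi(1),\,(1-\beta)u(\infty)\}.
\end{equation*}
It follows that some rational $c>1$ has $\chi(\lambda')<(1-\beta)u(c)<\chi(1)$,
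which is \eqref{eq:amp}.

\subsection{The Case $\rho<1<\gamma$}

Now both terms in \eqref{eq:bstar} are relevant, and the second is the smaller
when $\beta$ is close to one. For instance, $\beta=0.98$ and $\rho=1/2$ give
$b^*\approx0.0204$, while $1-\beta^{1/\rho}=0.0396$. As $t\to\infty$ we have
$J_1(t)-u(t)\to-\infty$, while
\begin{equation*}
    (1-\rho)[J_{1+b}(t)-u(t)] = \beta((1+b)t-b)^{1-\rho}-t^{1-\rho}+1-\beta.
\end{equation*}
Hence $\Lambda(b)=\infty$ if and only if $\beta(1+b)^{1-\rho}\geq1$.

The second term in \eqref{eq:bstar} comes from lotteries with a large prize. Since
$\gamma>1$, we have $\varphi(t)\to p^{1/(1-\gamma)}t$ as $\Omega\to\infty$. A
chance of such a prize therefore multiplies the continuation value by a factor
above one.

It remains to prove lemma~\ref{l:amp} when $J_{1+b}(\lambda)>u(\lambda)$. Take
$c=1$ and $\lambda'=\lambda$. For $K=1+b$ we have $W(1,K-b)=1$ and
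$W(1,K\lambda-b)>\lambda$. Choose a rational $p<1$ such that
$K':=p^{1/(1-\gamma)}$ is slightly below $1+b$. Then $W(1,K'-b)<1$ and
$W(1,K'\lambda-b)>\lambda$. Any sufficiently large rational $\Omega$ now gives
\eqref{eq:amp}.

\section{Compact State Spaces}\label{s:compact}

The positive results carry over to the setting of section~3.5 of \cite{rs2018}.
There the state $x=(s,z)$ ranges over a product of compact metric spaces. The
action is the next value of $s$, while $z$ follows a Feller kernel. The
correspondence $\Gamma$ is continuous with nonempty compact values, and $c$ and
$B$ are continuous. We take policies and elements of $\vV$ to be Borel measurable,
and $\sigma$-value functions to be bounded and Borel measurable.

\begin{theorem}\label{t:compact}
    In this setting, suppose that assumption~\ref{a:loss} holds with $b\leq b^*$.
    Then $v^*$ is continuous, it is the only solution of the Bellman equation in
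    $\vV$, and $T^nv\to v^*$ uniformly for every continuous $v\in\vV$. The optimal
    policies are those that maximize $H(x,\cdot,v^*)$ at every $x$, and one
    exists.
\end{theorem}

The case $b=0$ is the one with nonnegative gain--loss terms.

\section{Appendix}

\subsection{Proofs for Sections~\ref{ss:vfi} and~\ref{s:compact}}

Write $\hat H:=\max\{1,H\}$. For $v\in\vV$, replacing $H$ by $\hat H$ does not
change $Tv$. In the next lemma, $P(x,a,\cdot)$ can be any probability measure.

\begin{lemma}\label{l:step}
    There is a continuous nondecreasing map $g\colon[1,w]\to[1,w]$, depending
    only on $\beta,\rho,b,M$, such that $g(\lambda)<\lambda$ whenever
    $\lambda>\Lambda(b)$, and such that
    \begin{equation}\label{eq:step}
        \ell(\hat H(x,a,v'))-\ell(\hat H(x,a,v))\leq\ell(g(\lambda))
    \end{equation}
    for all feasible $(x,a)$ and all $v\leq v'$ in $\vV$ with
    $d(v,v')\leq\ell(\lambda)$. If $b<b^*$, the left side of \eqref{eq:step} is
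    also at most $\alpha\ell(\lambda)$, where $\alpha<1$ depends only on
    $\beta,\rho,b,M$.
\end{lemma}

\begin{proof}
    Fix $(x,a)$ and drop it from the notation. Put $t:=\rR v$ and $t':=\rR v'$,
    so that $1\leq t\leq t'\leq w$. We first show that
    \begin{equation}\label{eq:R}
        \ell(t')-\ell(t)\leq\ell(\lambda).
    \end{equation}
    If $\rho\leq1$, then $v'\leq\lambda v$, and \eqref{eq:R} follows from
    monotonicity and homogeneity of $\rR$. If $\rho>1$, then
    $v^{1-\rho}\leq(v')^{1-\rho}+(\rho-1)u(\lambda)$. Moreover, $t^{1-\rho}$ is
    the $L_\theta$ norm of $v^{1-\rho}$, where
    $\theta:=(1-\gamma)/(1-\rho)\geq1$, and likewise for $t'$. In this case
    \eqref{eq:R} follows from Minkowski's inequality.

    \textbf{Case I: $\rho\geq1$.} Truncation at one does not increase
    differences, and $u$ is concave. Hence the left side of \eqref{eq:step} is at
    most
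    \begin{equation*}
        \beta[u(t'+B)-u(t+B)]
        \leq\beta[u(t'-b)-u(t-b)]
        =\beta\int_{u(t)}^{u(t')}\Big(1-\frac b{u^{-1}(y)}\Big)^{-\rho}dy.
    \end{equation*}
    The integrand is positive and nonincreasing, and $u(t)\geq0$. By
    \eqref{eq:R}, the last expression can only grow if we integrate over
    $[0,u(\lambda)]$ instead, and it then equals $J_1(\lambda)$. The left side of
    \eqref{eq:step} is also at most $u(w)$. So we may take
    \begin{equation*}
        g(\lambda):=u^{-1}\big(\min\{J_1(\lambda),u(w)\}\big).
    \end{equation*}
    By \eqref{eq:Lambda}, this is less than $\lambda$ when $\lambda>\Lambda(b)$.
    If $b<b^*$, then \eqref{eq:ratio} gives $J_1\leq\alpha u$ with
    $\alpha:=\beta(1-b)^{-\rho}<1$.

    \textbf{Case II: $\rho<1$.} Let $g(\lambda)$ be the smaller of $w$ and
    \begin{equation}\label{eq:g}
        \max\left\{\frac{W(c,\lambda r+B)}{\max\{1,W(c,r+B)\}} :
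        c\in[1,M],\ r\in[1,w],\ B\in[-b,M]\right\}.
    \end{equation}
    This map is continuous, nondecreasing and at least one. It satisfies
    \eqref{eq:step} because $t'\leq\lambda t$. By compactness, we need only show
    that each ratio in \eqref{eq:g} is less than $\lambda$ when
    $\lambda>\Lambda(b)$.

    Put $\xi:=1-\rho\in(0,1)$ and $z:=r+B\geq1-b$, and let
    $Y:=\max\{1,W(c,z)\}^\xi$. Since $\lambda r+B\leq\lambda z+(\lambda-1)b$,
    \begin{equation*}
        W(c,\lambda r+B)^\xi\leq Y+I(z),
        \quad\text{where}\quad
        I(z):=\beta\big[(\lambda z+(\lambda-1)b)^\xi-z^\xi\big].
    \end{equation*}
    It is therefore enough to prove that
    \begin{equation}\label{eq:goal}
        I(z)<(\lambda^\xi-1)\,Y.
    \end{equation}

    The derivative $I'(z)$ has the sign of
    $\lambda-(\lambda+(\lambda-1)b/z)^\rho$, which is nondecreasing in $z$. Hence
    the maximum of $I$ over $[1-b,1]$ is attained at an endpoint. The endpoint
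    values are $I(1-b)=\xi J_1(\lambda)$ and $I(1)=\xi J_{1+b}(\lambda)$. As
    $\lambda>\Lambda(b)$, both are less than $\xi u(\lambda)=\lambda^\xi-1$. Since
    $Y\geq1$, this proves \eqref{eq:goal} for $z\leq1$.

    For $z\geq1$ we use $Y\geq1-\beta+\beta z^\xi$, which gives
    \begin{equation*}
        I(z)-(\lambda^\xi-1)Y
        \leq\beta\big[(\lambda z+(\lambda-1)b)^\xi-(\lambda z)^\xi\big]
        -(1-\beta)(\lambda^\xi-1).
    \end{equation*}
    By concavity, the right side is nonincreasing in $z$. At $z=1$ it equals
    $I(1)-(\lambda^\xi-1)<0$. This completes the proof of \eqref{eq:goal}.

    Finally, let $b<b^*$. Consider the compact set of triples $(c,r,B)$ in
    \eqref{eq:g} with $W(c,r+B)\geq1$. There the elasticity of $W(c,r+B)$ with
    respect to $r$ is
    \begin{equation*}
        \frac{\beta z^{-\rho}r}{W(c,z)^\xi}
        \leq\frac{\beta z^{-\rho}(z+b)}{Y}.
    \end{equation*}
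    If $z\geq1$, the last numerator is at most
    $\beta z^\xi+\beta b<\beta z^\xi+1-\beta\leq Y$. If $z\leq1$, it is less than
    one, because the concave function $z^\rho-\beta(z+b)$ is positive at $z=1-b$
    and at $z=1$. So the elasticity has a maximum $\alpha<1$ on this set.
    Consequently $\ln\max\{1,W(c,r+B)\}$ is $\alpha$-Lipschitz in $\ln r$, and the
    last claim follows from \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:bracket}]
    Set $\lambda_0:=w$ and $\lambda_{n+1}:=g(\lambda_n)$. Maximizing over actions
    preserves the bound \eqref{eq:step}, so
    $d(T^n1,T^nw)\leq\ell(\lambda_n)$ by induction. The sequence $\lambda_n$ is
    nonincreasing and converges to a fixed point of $g$. No fixed point exceeds
    $\Lambda(b)$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:unique}]
    Now $\lambda_n\to1$. Every solution, and every $T^nv$ with $v\in\vV$, lies
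    between $T^n1$ and $T^nw$. This gives (a) and (b). The last claim of
    lemma~\ref{l:step} gives the geometric rate. For (c), apply the same argument
    to the operator $v\mapsto\hat H(\cdot,\sigma(\cdot),v)$, which fixes every
    $\sigma$-value function in $\vV$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:compact}]
    If $v\in\vV$ is continuous, then so is $H(\cdot,\cdot,v)$, by the Feller
    property. The maximum of a continuous function over a continuous, nonempty
    and compact valued correspondence is continuous, and is attained by a Borel
    selection \citep[theorems 17.31 and 18.19]{ab2006}. Thus $T^n1$ and $T^nw$
    are continuous. The first sequence increases, the second decreases, and their
    distance tends to zero as above. They therefore converge uniformly to a
    continuous function $\bar v$.

    Since $T^{n+1}1\leq T\bar v\leq T^{n+1}w$ for all $n$, we have
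    $T\bar v=\bar v$. The same bracket gives uniqueness in $\vV$ and uniform
    convergence of $T^nv$. The proof of lemma~\ref{l:basic}, with suprema in place
    of greatest values, shows that every $\sigma$-value function lies below
    $\bar v$. A Borel maximizer of $H(x,\cdot,\bar v)$ has $\bar v$ as a
    $\sigma$-value function. Hence $\bar v=v^*$, and the claims about optimal
    policies follow.
\end{proof}

\subsection{Proofs for Section~\ref{ss:hard}}

We first construct a gamble that is tangent to the diagonal, then encode a formula
in a circuit, and finally simulate the circuit near the tangency.

Take $c,\Omega,p,b',\lambda'$ and $f$ from lemma~\ref{l:amp}. Put
$M:=\max\{c,\Omega\}$ and let $w$ be as in \eqref{eq:w}. Constants in the
$O(\cdot)$ notation depend only on these numbers and on $\beta,\rho,\gamma$.

\begin{lemma}\label{l:fold}
    There are algebraic numbers $c_0\in[1,c]$, $\Omega_0\in[1,\Omega]$ and
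    $L\in(1,w)$ with the following property. If $f_0$ and $\varphi_0$ are defined
    by \eqref{eq:f} with $(c_0,\Omega_0)$ in place of $(c,\Omega)$, then
    \begin{equation*}
        f_0(1)<1,\qquad f_0(L)=L,\qquad f_0'(L)=1
        \quad\text{and}\quad f(L)>L.
    \end{equation*}
\end{lemma}

\begin{proof}
    For $r\in[0,1]$, let $f^{(r)}$ be given by \eqref{eq:f} with $c$ and $\Omega$
    replaced by $1+r(c-1)$ and $1+r(\Omega-1)$. By the last claim of
    lemma~\ref{l:amp}, $f^{(r)}(t)$ is strictly increasing in $r$. By
    \eqref{eq:w}, $f^{(r)}(t)<t$ for $t\geq w$. In particular, $\lambda'<w$.

    The maximum of $f^{(r)}(t)-t$ over $t\in[1,w]$ is continuous and strictly
    increasing in $r$. It is positive at $r=1$, by \eqref{eq:amp}. It is negative
    at $r=0$, since $f^{(0)}(t)<W(1,t)\leq t$. So it vanishes at a unique
    $r_0\in(0,1)$. Let $f_0:=f^{(r_0)}$, and let $L$ be the maximizer, which is
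    unique by strict concavity. Since $f_0(1)<f(1)<1$ and $f_0(w)<w$, the point
    $L$ is interior, and so $f_0'(L)=1$. Also $f(L)>f_0(L)=L$.

    As all parameters are rational, $r_0$ and $L$ are definable in the ordered
    field of real numbers. By quantifier elimination they are algebraic.
\end{proof}

For $t\in[1,w]$ and small $e$, define
\begin{equation*}
    G(t,e):=W\big(c_0,\;\varphi_0(t)-b'+\varphi_0'(L)\,e\big).
\end{equation*}
The condition $f_0'(L)=1$ says that $W_z\varphi_0'=1$ at $(t,e)=(L,0)$. Taylor's
theorem then gives
\begin{equation}\label{eq:taylor}
    G(L+y,e)=L+y+e-\kappa_1(y+e)^2-\kappa_2y^2+O\big((|y|+|e|)^3\big).
\end{equation}
Here $\kappa_1:=-W_{zz}(\varphi_0')^2/2>0$ and $\kappa_2:=-W_z\varphi_0''/2\geq0$,
both evaluated at $(L,0)$. Put $\kappa:=\kappa_1+\kappa_2$. The numbers $\kappa$
and $\varphi_0'(L)$ are algebraic. We also use the fact that, for $t,t'\in[1,w]$,
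\begin{equation}\label{eq:mean}
    \mu(t,t'):=\Big[\frac{t^{1-\gamma}+(t')^{1-\gamma}}2\Big]^{1/(1-\gamma)}
    =\frac{t+t'}2+O\big((t-t')^2\big).
\end{equation}

Given an integer $N\geq1$, a \emph{circuit} is a finite acyclic graph whose nodes
compute functions of a real variable $\tau$. A \emph{leaf} computes $2j\tau-j^2$
for some integer $j\in[0,N]$. Any other node has two inputs $E'$ and $E''$, which
may coincide. A \emph{max gate} computes $\max\{E',E''\}$. An \emph{averaging
gate} computes $(E'+E'')/2+\zeta$ for some rational $\zeta\in[0,N^2]$. Write
$\omega(\tau):=|\tau|+N$.

\begin{lemma}\label{l:circuit}
    From a 3-CNF formula one can construct, in polynomial time, positive integers
    $N$ and $Q$ and a circuit with output $\Phi$ such that
    \begin{enumerate}
        \item every node computes a function bounded in absolute value by
            $2\omega^2$,
        \item if the formula is satisfiable, then
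            $\Phi(\tau)-\tau^2\geq\omega(\tau)^2/Q$ for some $\tau\in[0,N]$, and
        \item if it is unsatisfiable, then
            $\Phi(\tau)-\tau^2\leq-\omega(\tau)^2/Q$ for all real $\tau$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    For a nonempty finite set $S$ of real numbers, let
    \begin{equation*}
        E_S(\tau):=\max_{j\in S}\,(2j\tau-j^2)=\tau^2-\dist(\tau,S)^2.
    \end{equation*}
    Suppose $S$ is an arithmetic progression with step $\delta$ and at least two
    terms. Let $S_0$ and $S_1$ consist of its even-indexed and odd-indexed terms,
    and let $S'$ be the set of midpoints of consecutive terms. Then
    \begin{equation}\label{eq:refine}
        E_S=\max\{E_{S_0},E_{S_1}\}
        \quad\text{and}\quad
        E_{S'}=\frac{E_{S_0}+E_{S_1}}2+\frac{\delta^2}4.
    \end{equation}
    To see the second identity, let $j$ be a point of $S'$ nearest to $\tau$. Of
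    the two points $j\pm\delta/2$, one is a nearest point of $S_0$ and the other
    is a nearest point of $S_1$. Their mean squared distance from $\tau$ is
    $(\tau-j)^2+\delta^2/4$.

    The sets $S$ and $S'$ are the even-indexed and odd-indexed terms of a
    progression with step $\delta/2$. We can therefore start from two leaves and
    apply \eqref{eq:refine} repeatedly. This computes $E_S$ with $O(k)$ gates
    whenever $S\subset[0,N]$ is an integer progression with $2^k+1$ terms.

    Let the formula have $n$ variables and $m$ clauses. By repeating clauses, we
    may assume that $m$ is a power of two. Let $q_1<\dots<q_n$ be the first $n$
    primes, let $k$ be the least integer with $2^k\geq q_1\cdots q_n$, and set
    $N:=1+2^kq_n$. To the $i$th variable and to its negation attach, respectively,
    the progressions
    \begin{equation*}
        \{1+jq_i:0\leq j\leq2^k\}
        \quad\text{and}\quad
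        \{jq_i:0\leq j\leq2^k\}.
    \end{equation*}
    Let $A_h$ be the union of the progressions attached to the literals of clause
    $h$. Max gates compute each $E_{A_h}$. A binary tree of averaging gates,
    followed by one gate that adds $1/(8m)$, then computes
    \begin{equation*}
        \Phi(\tau)=\tau^2-\pi(\tau)+\frac1{8m},
        \quad\text{where}\quad
        \pi(\tau):=\frac1m\sum_{h=1}^m\dist(\tau,A_h)^2.
    \end{equation*}
    Since $q_n$ and $k$ are polynomially bounded in $n$, the construction takes
    polynomial time. Part (a) holds because $|E_S|\leq\omega^2$ for
    $S\subset[0,N]$. Set $Q:=72mN^2$.

    Suppose the formula has a satisfying assignment. The Chinese remainder theorem
    provides an integer $\tau\in[0,q_1\cdots q_n)$ whose residue modulo $q_i$ is
    $1$ or $0$, according as the $i$th variable is true or false. This $\tau$ lies
    in every $A_h$. Hence $\Phi(\tau)-\tau^2=1/(8m)\geq\omega(\tau)^2/Q$.

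    Suppose instead that the formula is unsatisfiable, and let $\tau$ be real.
    Take an integer $j$ nearest to $\tau$, and call the $i$th variable true when
    $j\equiv1\pmod{q_i}$. Some clause $h$ is false, and then $j\notin A_h$. Thus
    $\dist(\tau,A_h)\geq1/2$ and $\pi(\tau)\geq1/(4m)$. It follows that
    $\tau^2-\Phi(\tau)\geq\pi(\tau)/2$. If $|\tau|\leq2N$, then
    $\pi(\tau)/2\geq1/(8m)\geq\omega(\tau)^2/Q$. If $|\tau|\geq2N$, then
    $\pi(\tau)/2\geq(|\tau|-N)^2/2\geq\omega(\tau)^2/18$. This proves (c).
\end{proof}

We now build the program. Delete the nodes that do not feed into the output. By
inserting gates that average an input with itself, arrange the circuit in layers
$2,\dots,D$ as follows. The leaves form layer $2$, each gate takes its inputs from
the preceding layer, and the output, called the \emph{root}, is alone in layer
$D$. The size remains polynomial. Let
\begin{equation*}
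    s:=\frac{\epsilon}{D^7Q^2N},
\end{equation*}
where $\epsilon\in(0,1)$ is a small rational constant that does not depend on the
formula.

There are three absorbing states, with consumption $1$, $\Omega_0$ and $\Omega$
and with $B=0$. In any solution their values equal their consumption levels. Every
other state has an action \emph{quit}, with consumption $1$ and $B=0$, that leads
to the first absorbing state. Quitting has value $1$.

Let $\langle x',x'',e\rangle$ denote the action with consumption $c_0$ and
$B=-b'+\varphi_0'(L)e$ that leads to $x'$ and $x''$ with probability $p/2$ each,
and to the second absorbing state with probability $1-p$. Every node of the circuit
becomes a state. We write $x_*$ for the root and add a state $\tilde x$ in layer
$1$ for each leaf $x$. Apart from quitting, the actions are as follows.
\begin{itemize}
    \item For a leaf $x$ with label $j$, put $h:=-Dsj$. The state $\tilde x$ has
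        the action $\langle x_*,x_*,h\rangle$, and $x$ has the action
        $\langle\tilde x,\tilde x,\,-h+\kappa(D^2-D)s^2j^2\rangle$.
    \item A max gate with inputs $x',x''$ has the actions
        $\langle x',x',0\rangle$ and $\langle x'',x'',0\rangle$.
    \item An averaging gate with inputs $x',x''$ and constant $\zeta$ has the
        action $\langle x',x'',\kappa Ds^2\zeta\rangle$.
\end{itemize}
We call layers $1,\dots,D$ the \emph{cycle}.

Next we attach a chain. Since $f(L)>L$ and $f(\lambda')>\lambda'$, concavity bounds
$f(t)-t$ below by a positive constant between $L$ and $\lambda'$. Hence some
iterate $f^{n_0}$, with $n_0\geq0$, maps $L$ to at least $\lambda$. Add states
$x_0,\dots,x_{n_0-1}$ and put $x_{n_0}:=x_*$. For $i<n_0$, give $x_i$ one action
besides quitting. It has consumption $c$ and $B=-b'$, and it leads to $x_{i+1}$
with probability $p$ and to the third absorbing state otherwise. The Bellman
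equation at $x_i$ is
\begin{equation}\label{eq:chain}
    v(x_i)=\max\{1,f(v(x_{i+1}))\}.
\end{equation}
The marked state is $x_0$, and the marked action is to quit.

Finally, round $c_0$, $\Omega_0$ and the gain--loss terms of the actions
$\langle x',x'',e\rangle$ to rationals, with error at most $s^3$, keeping
consumption in $[1,M]$. Only a fixed set of algebraic numbers has to be
approximated, to polynomially many digits, so this takes polynomial time. Every
shift satisfies $e=O(DsN)$, and $DsN\leq\epsilon$. Since $0<b'<b$, the program
belongs to $\pP(b,M)$ when $\epsilon$ is small. If $v\in\vV$ takes the correct
values at the absorbing states, then $\langle x',x'',e\rangle$ has value
\begin{equation}\label{eq:action}
    G\big(\mu(v(x'),v(x'')),\,e\big)+O(s^3).
\end{equation}

Given $t\in[1,w]$, assign the value $t$ to the root and evaluate the right side of
the Bellman equation on layers $1,\dots,D$ in turn. Let $F(t)$ be the resulting
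value at the root. The map $F\colon[1,w]\to[1,w]$ is continuous. Its fixed points
correspond one-to-one to solutions, through $t=v(x_*)$.

\begin{lemma}\label{l:local}
    If $\epsilon$ is small enough, then $F(1)=1$. The corresponding solution
    equals $1$ on the cycle and the chain, and quitting is the only maximizer
    there. Every other fixed point $t$ of $F$ satisfies $|t-L|=O(\sqrt{DsN})$.
\end{lemma}

\begin{proof}
    By \eqref{eq:action}, there is a $\nu=O(DsN)$ such that each action
    $\langle x',x'',e\rangle$ has value at most $f_0(\max\{v(x'),v(x'')\})+\nu$.
    For small $\epsilon$ we have $f_0(1)+\nu<1$. Together with $f(1)<1$, this
    proves the claims about the fixed point $1$.

    Let $t>1$ be a fixed point, and put $\psi(r):=\max\{1,f_0(r)+\nu\}$. The map
    $\psi$ is nondecreasing, and $t=F(t)\leq\psi^D(t)$. If $\psi(t)<t$, then
    $\psi^D(t)\leq\psi(t)<t$, which is impossible. Hence $t-f_0(t)\leq\nu$. The
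    function $r-f_0(r)$ and its derivative vanish at $L$, and its second
    derivative has a positive lower bound on $[1,w]$. Therefore
    $(t-L)^2=O(\nu)$.
\end{proof}

\begin{lemma}\label{l:expand}
    There is a constant $C$, independent of the formula and of $\epsilon$, with
    the following property. If $\eta:=Ds\,\omega(\tau)$ is at most $1/(CD)$, then
    \begin{equation*}
        \big|F(L+s\tau)-(L+s\tau)-\kappa Ds^2(\Phi(\tau)-\tau^2)\big|
        \leq CD\eta^3.
    \end{equation*}
\end{lemma}

\begin{proof}
    Put $y:=s\tau$. Let $L+y_x$ be the value computed at the state $x$ when the
    root is assigned $L+y$. We show by induction that, if $x$ is a node in layer
    $i\geq2$ that computes $E_x$, then
    \begin{equation}\label{eq:induct}
        \big|y_x-y-\kappa s^2\big(DE_x(\tau)-i\tau^2\big)\big|\leq Ci\eta^3.
    \end{equation}
    The case $i=D$ is the lemma. The implied constants below do not depend on
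    $C$. All values that arise are $L+O(\eta)$, so quitting is never the maximizer
    if $C$ is large. The rounding errors are $O(\eta^3)$, since $s\leq\eta$.

    Let $x$ be a leaf with label $j$. Put $h:=-Dsj$ and
    $e':=\kappa(D^2-D)s^2j^2$. Then $|y|+|h|\leq\eta$ and $e'=O(\eta^2)$. By
    \eqref{eq:taylor},
    \begin{equation*}
        y_{\tilde x}=y+h-\kappa_1(y+h)^2-\kappa_2y^2+O(\eta^3).
    \end{equation*}
    In particular, $y_{\tilde x}=y+h+O(\eta^2)$ and
    $y_{\tilde x}-h+e'=y+O(\eta^2)$. A second use of \eqref{eq:taylor} gives
    \begin{align*}
        y_x&=y_{\tilde x}-h+e'-\kappa_1y^2-\kappa_2(y+h)^2+O(\eta^3)\\
           &=y+e'-\kappa(y+h)^2-\kappa y^2+O(\eta^3)\\
           &=y+\kappa s^2\big(D(2j\tau-j^2)-2\tau^2\big)+O(\eta^3).
    \end{align*}
    This is \eqref{eq:induct} for $i=2$, provided that $C$ is large.

    Now suppose \eqref{eq:induct} holds in layer $i-1$. We have
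    $CD\eta^3\leq\eta^2$. With lemma~\ref{l:circuit}(a), this shows that each
    $x'$ in that layer satisfies $|y_{x'}-y|\leq(3\kappa+1)\eta^2$. Each shift in
    layer $i$ satisfies $0\leq e\leq\kappa\eta^2$. By \eqref{eq:taylor},
    \eqref{eq:mean} and \eqref{eq:action}, the action $\langle x',x'',e\rangle$
    therefore has value
    \begin{equation*}
        L+\frac{y_{x'}+y_{x''}}2+e-\kappa s^2\tau^2+O(\eta^3).
    \end{equation*}
    Substitute \eqref{eq:induct} for $y_{x'}$ and $y_{x''}$. Neither averaging nor
    taking a maximum enlarges the inherited error $C(i-1)\eta^3$. So
    \eqref{eq:induct} holds in layer $i$, for both kinds of gate, as long as $C$
    exceeds the last implied constant.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:hard}]
    The error bound in lemma~\ref{l:expand} equals $CD^3s^2\omega(\tau)^2\eta$.
    Hence, if
    \begin{equation}\label{eq:small}
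        \eta<\frac{\min\{1,\kappa\}}{CD^2Q},
    \end{equation}
    then that lemma applies and its error is less than
    $\kappa Ds^2\omega(\tau)^2/Q$. Note also that $DsN=\epsilon/(D^6Q^2)$.

    Suppose the formula is unsatisfiable, and let $t=L+s\tau$ be a fixed point of
    $F$ other than $1$. By lemma~\ref{l:local},
    \begin{equation*}
        \eta=D|t-L|+DsN=O\big(\sqrt\epsilon/(D^2Q)\big).
    \end{equation*}
    So \eqref{eq:small} holds when $\epsilon$ is small. Lemma~\ref{l:circuit}(c)
    then gives $F(t)<t$, a contradiction. Thus the solution described in
    lemma~\ref{l:local} is the only one. By lemma~\ref{l:basic}, it equals $v^*$,
    and every optimal policy quits at $x_0$. This proves (a).

    Suppose the formula is satisfiable, and take $\tau\in[0,N]$ from
    lemma~\ref{l:circuit}(b). Then $\eta\leq2DsN$, so \eqref{eq:small} again holds
    when $\epsilon$ is small. It follows that $F(L+s\tau)>L+s\tau$. Since $F$ is
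    continuous and $F(w)\leq w$, it has a fixed point above $L$, in addition to
    the fixed point $1$. By \eqref{eq:chain}, the corresponding solution $v$
    satisfies $v(x_0)\geq f^{n_0}(L)\geq\lambda$. By lemma~\ref{l:basic},
    $v^*(x_0)\geq\lambda>1$, and no optimal policy quits at $x_0$. This
    proves (b).
\end{proof}

\end{document}
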